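# A Tree Law for Transfer Learning in Deep Infinite Width Networks with Weak Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute how many target samples a pretrained deep nonlinear network needs, at the level of exponents in the input dimension $D$. Inputs are Gaussian, and the source and target tasks depend on finitely many coordinates. An infinitely wide MLP with a smooth activation is pretrained in all layers for a fixed number of SGD steps, on fresh batches of size $P_1\gg D$ and with a first-layer learning rate scaled by $D$. A ridge readout is then fitted on $D^\kappa$ target samples. For at least two hidden layers and a vanishing feature learning strength $\gamma=D^{-\omega+o(1)}$, $\omega\ge0$, we prove an exact formula for the limiting target loss at all $\kappa$ outside a discrete set. The source assigns an input direction to each rooted tree. A direction first reached by trees with $n$ vertices costs $\min(1,2\omega n)$, and a direction never reached costs $1$. Fine-tuning learns precisely the Hermite components of the target whose total cost is below $\kappa$. For constant $\gamma$, the same ridge readout cannot beat the $\omega=0$ formula. With one hidden layer the law fails: we give a source for which one extra layer, discarded after pretraining, saves a factor of target samples that can be any large power of $D$.

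## 1 Introduction

A theory of transfer learning should take a source task, a target task and a training procedure, and say how much target data is needed. Lauditi, Bordelon and Pehlevan (2025) pose this question for infinite width networks in the mean-field/$\mu$P parameterization, where a parameter $\gamma$ sets the strength of feature learning. They derive dynamical mean field theory (DMFT) equations at any depth and compute average learning curves for linear models. For nonlinear networks their evidence is numerical. A linear source helps a quadratic target, a high-degree source does not help a low-degree target, and the gain depends on $\gamma$.

We answer the question for nonlinear networks of any depth, for low-dimensional tasks on Gaussian inputs and a bounded number of large-batch pretraining steps. The precise assumptions are in Section 2. Our contributions are as follows.

- For $L\ge2$ hidden layers and $\gamma\to0$ at any polynomial or slower rate, we determine the fine-tuning loss at all non-critical polynomial sample sizes (Result 1). It is given by a rule on rooted trees, and is independent of the depth, the activation and the layer being read out.
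- For constant $\gamma$, we prove that a norm-bounded readout cannot improve on the best case of this law (Result 2).
- We prove a polynomial separation between one and two hidden layers, even when only the first layer is transferred (Result 3).

When $\gamma\to0$, the feature kernel changes by $o(1)$. The effect on transfer is nevertheless large, because the small eigenvalues that govern sample complexity change by powers of $D$.

### 1.1 Related Works

**Transfer in solvable models.** Besides Lauditi et al. (2025), Tahir et al. (2024) and Anguita et al. (2026) study how pretraining shapes fine-tuning in linear models. Nwemadji et al. (2026) and Boursier and Flammarion (2026) analyze nonlinear fine-tuning from a prescribed pretrained state. Damian et al. (2022) prove a transfer guarantee for two-layer networks after one gradient step.

**A few gradient steps in two-layer networks.** These are the closest results. One step creates a spike in the weights (Ba et al., 2022), and polynomial features of that spike appear one degree at a time as the step size grows (Moniri et al., 2024). Lobo et al. (2026) study the function space after one step, and Moniri and Hassani (2026) treat a second step. Over several steps, directions are acquired in a staircase (Abbe et al., 2022; Dandi et al., 2024). Our $\omega=0$ case is the deep counterpart of that picture. Result 1 covers any fixed depth and number of steps, with matching bounds at every non-critical polynomial sample size.

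**Kernels at polynomial sample sizes.** Rotation invariant kernels learn polynomials of degree below $\kappa$ from $D^\kappa$ samples (Ghorbani et al., 2021). Anisotropic inputs lead to a weighted notion of degree (Ghorbani et al., 2020). Here the inputs are isotropic and training creates the weights.

**Deep feature learning limits.** We use the infinite width limit of Yang and Hu (2021), given in DMFT form by Bordelon and Pehlevan (2022). Chen et al. (2025) use the Gaussian fields of this limit to prove linear independence of features on a finite dataset. We need a quantitative form of nondegeneracy as $D\to\infty$. Dandi et al. (2026) develop a spectral description of layerwise feature learning. Our tree vectors are the elementary differentials of Butcher (1963), and the grafting in our proof is that of Grossman and Larson (1989).

## 2 Model and Transfer Learning Results

The network has width $N$ and $L$ hidden layers:
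$$
\mathbf h^1=\tfrac1{\sqrt D}W^0x+\mathbf b^1,\qquad \mathbf h^{\ell+1}=\tfrac1{\sqrt N}W^\ell\phi(\mathbf h^\ell)+\mathbf b^{\ell+1},\qquad f=\tfrac1{\gamma N}\,\mathbf w\cdot\phi(\mathbf h^L).
$$
All parameters start i.i.d. $\mathcal N(0,1)$. We run $T$ steps of SGD on the source loss $\frac12(y_1-f)^2$, each on a fresh batch of $P_1$ inputs. The learning rate is $\eta N\gamma^2$, except for $W^0$, where it is $\eta N\gamma^2D$. This is the model of Lauditi et al. with biases added and with a factor $D$ that compensates for the input normalization. Put $\varepsilon=\eta\gamma$.

The following assumptions hold throughout.

1. Inputs are $x\sim\mathcal N(0,I_D)$. The source $y_1$ and target $y_2$ are fixed measurable functions of $(x_1,\dots,x_r)$ with polynomial growth.
2. The activation $\phi$ is smooth and not affine, and each derivative of order at least one is bounded. Examples are tanh, softplus, GELU and SiLU.
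3. $L$, $T$ and $\eta>0$ are fixed, with $\eta\sup|\phi'|^{2L}<2$. We send $N\to\infty$ first, then $D\to\infty$ with $P_1/D\to\infty$.

### 2.1 The Infinite Width Limit

In the limit, each layer is described by one random neuron. We write $\mathbb E$ for the average over neurons, $\mathbb E_x$ for the average over inputs, and $\langle\cdot\rangle_t$ for the average over the inputs $x'$ of batch $t$. With $\Delta_t=y_1-f_t$, the fields satisfy
$$
h^\ell_t=u^\ell_t+b^\ell+\mathsf A^\ell_t[g^\ell],\qquad z^\ell_t=r^\ell_t+\mathsf B^\ell_t[\phi(h^\ell)],\qquad g^\ell_t=\phi'(h^\ell_t)z^\ell_t,\qquad \gamma f_t=\mathbb E[z^L_t\phi(h^L_t)].\tag{1}
$$
Here $u^1_t(x)=v_0\cdot x$ with $v_0\sim\mathcal N(0,I/D)$, $r^L_t=a$, and $a,b^\ell\sim\mathcal N(0,1)$. The remaining sources $u^{\ell+1}$ and $r^{\ell-1}$ are centered Gaussian processes, with respective covariances
$$
\Phi^\ell_{ts}(x,x')=\mathbb E[\phi(h^\ell_t(x))\phi(h^\ell_s(x'))],\qquad G^\ell_{ts}(x,x')=\mathbb E[g^\ell_t(x)g^\ell_s(x')].
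$$
Given the batches, all these sources are independent. The memory operators act linearly on families of functions $k=(k_s)$:
$$
\begin{aligned}
\mathsf A^1_t[k](x)&=\varepsilon\sum_{s<t}\langle\Delta_sk_s\,(1+x\cdot x')\rangle_s,\\
\mathsf A^{\ell+1}_t[k](x)&=\mathbb E[\partial^r_k\phi(h^\ell_t(x))]+\varepsilon\sum_{s<t}\langle\Delta_sk_s\,(1+\Phi^\ell_{ts}(x,x'))\rangle_s,\\
\mathsf B^L_t[k]&=\varepsilon\sum_{s<t}\langle\Delta_sk_s\rangle_s,\\
\mathsf B^{\ell-1}_t[k](x)&=\mathbb E[\partial^u_kg^\ell_t(x)]+\varepsilon\sum_{s<t}\langle\Delta_sk_s\,G^\ell_{ts}(x,x')\rangle_s.
\end{aligned}\tag{2}
$$
The symbols $\partial^r_k$ and $\partial^u_k$ denote derivatives when $r^\ell$ or $u^\ell$ is shifted in the direction $k$, with the operators held fixed. These terms are the DMFT response functions.

We use the master theorem of Yang and Hu (2021, Theorem 7.4). Fix $D$, the batches and finitely many further inputs. Then the average over a layer of any pseudo-Lipschitz function of its forward and backward fields converges almost surely, as $N\to\infty$, to its expectation under (1)–(2).

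A **readout** of layer $\ell$ is a square integrable function $Z$ of the neuron. It predicts $f_Z(x)=\mathbb E[Z\phi(h^\ell_T(x))]$. **Fine-tuning** on $P_2=\lceil D^\kappa\rceil$ fresh inputs $x^i$ minimizes
$$
\frac1{P_2}\sum_i\big(y_2(x^i)-f_Z(x^i)\big)^2+\lambda\,\mathbb EZ^2 .
$$
This is ridge regression with the adaptive kernel $\Phi^\ell_{TT}$. Its test loss is $\mathcal L_\ell(\lambda)=\mathbb E_x(y_2-f_Z)^2$.

### 2.2 Trees and Costs

A rooted tree is either a single vertex $\bullet$, or a root joined to smaller trees, written $[\tau_1\cdots\tau_n]$. Let $|\tau|$ be its number of vertices. Its height is the number of vertices on a longest path from the root.

Smooth the source by setting $\bar y(v)=\mathbb E_x\,y_1(x+v)$, and define vectors in $\mathbb R^r$ by
$$
m(\bullet)=\nabla\bar y(0)=\mathbb E_x[y_1x],\qquad m([\tau_1\cdots\tau_n])=\nabla^{n+1}\bar y(0)\big(m(\tau_1),\dots,m(\tau_n),\,\cdot\,\big).\tag{3}
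$$
Let $E_n$ be the span of the $m(\tau)$ with $|\tau|\le n$ and height at most $T$. Choose an orthonormal basis $\xi_1,\dots,\xi_r$ of $\mathbb R^r$ such that each $E_n$ is spanned by a subset of it. The **order** and **cost** of $\xi_j$ are
$$
n_j=\min\{n:\xi_j\in E_n\},\qquad c_j=\min(1,2\omega n_j).
$$
If $\xi_j$ lies in no $E_n$, we set $n_j=\infty$ and $c_j=1$.

Expand the target as $y_2=\sum_{\alpha\in\mathbb N^r}\hat y_\alpha H_\alpha$ in the orthonormal Hermite polynomials of the coordinates $\xi_j\cdot x$. Define
$$
\mathcal L^\star(\omega,\kappa)=\sum_{\alpha:\ \alpha\cdot c>\kappa}\hat y_\alpha^2 .\tag{4}
$$
Call $\kappa>0$ *non-critical* if it is not of the form $2\omega i+j$ with integers $i,j\ge0$.

### 2.3 Learning Curves

**Result 1 (Fine-tuning learns the components that cost less than $\kappa$).** *Let $L\ge2$, and let $\gamma\to0$ with $\gamma=D^{-\omega+o(1)}$ for some $\omega\ge0$. Let $\kappa$ be non-critical. For every layer $1\le\ell\le L$ and every sufficiently small $\sigma>0$,*
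$$
\mathcal L_\ell(D^{\sigma-\kappa})\longrightarrow\mathcal L^\star(\omega,\kappa)\quad\text{in probability.}
$$
*If $\omega>0$, then $\inf_{\lambda>0}\mathcal L_\ell(\lambda)$ has the same limit.*

The mechanism is a loop through the hidden layers. Suppose that first-layer weights vary across neurons along $m(\tau_1),\dots,m(\tau_n)$. Then the product $\prod_i m(\tau_i)\cdot x$ is present in the features. It passes up the network and returns as a component of the backward Gaussian field $r^1$. The gradient step correlates this component with the source labels, which moves the weights along $m([\tau_1\cdots\tau_n])$.

Each vertex contributes a factor $\gamma$ to the amplitude, while initialization provides amplitude $D^{-1/2}$ in every direction. A feature of amplitude $\delta$ takes about $\delta^{-2}$ samples to use, which explains the costs. The proof shows that no larger amplitudes arise (Appendix B) and that different trees can be separated by a readout (Appendix D).

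**Result 2 (Constant richness does not improve the exponents).** *Let $L\ge1$, fix $\gamma>0$, and let $\kappa>0$ be a non-integer. In every layer, and uniformly over readouts with $\mathbb EZ^2\le D^\kappa$, the test loss is at least $\mathcal L^\star(0,\kappa)-o_{\mathbb P}(1)$. In particular this bound holds for $\mathcal L_\ell(D^{\sigma-\kappa})$. For $L\ge2$ and small $\sigma>0$, the latter tends in probability to $\mathcal L^\star(0,\kappa)$ when $D\to\infty$ and then $\gamma\to0$.*

With one hidden layer, the backward source $r^1$ is a single scalar rather than a random function. The trees can then no longer be excited separately.

**Result 3 (A discarded layer saves polynomially many samples).** *Let $y_1=x_1+x_1x_2+x_2x_3$ and $y_2=\mathrm{He}_{2n}(x_2)$ with $n\ge1$. Let $T\ge3$ and $\gamma=D^{-\omega}$ with $0<\omega<1/8$. Fine-tune a readout of the first layer.*

- *If $L\ge2$ and $\kappa>8\omega n$ is non-critical, then $\inf_\lambda\mathcal L_1(\lambda)\to0$ in probability.*
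- *If $L=1$ and $\kappa<10\omega n$, then $\inf_\lambda\mathcal L_1(\lambda)$ exceeds a positive constant with probability tending to one.*

## 3 Phenomenology of the Tree Law

The conclusions below hold in the setting of Result 1.

**Easy to hard.** Let the source depend on one unit direction $\beta_s$ and have a nonzero linear component. Every $m(\tau)$ is then parallel to $\beta_s$, which has cost $c=\min(1,2\omega)$. Take the target $\mathrm{He}_k(\beta_t\cdot x)/\sqrt{k!}$, with $|\beta_t|=1$ and alignment $\alpha_s=\beta_s\cdot\beta_t$. The Hermite addition formula gives
$$
\mathcal L^\star=\Pr\big[\,c\,(k-J)+J>\kappa\,\big],\qquad J\sim\mathrm{Binomial}(k,1-\alpha_s^2).
$$
At perfect alignment the sample exponent falls from $k$ to $ck$. At imperfect alignment the last component of the target still has exponent $k$.

**Hard to easy.** If $\mathbb E_x[y_1x]=0$, then $m(\tau)=0$ for all trees, since every tree has a leaf. All costs equal one, as they do without pretraining. This case and the previous one match the asymmetry observed by Lauditi et al.

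**Richness and negative transfer.** Costs never exceed one, so pretraining never worsens the limiting loss. Gains in the exponent require $\omega<1/2$.

**Staircases.** For $y_1=x_1+x_1x_2+x_2x_3+\cdots$, direction $j\le T$ has order $j$. For $y_1=x_1+x_1x_2+x_1x_2x_3+\cdots$, it has order $2^{j-1}$. Direction $j$ therefore becomes cheaper when $\omega<1/(2j)$ in the first case, but only when $\omega<2^{-j}$ in the second. The two pretrained predictors converge to the same affine function (Lemma 3), so this limit does not determine the value of the features.

**Which layers to keep.** All layers have the same limiting loss, so transferring the first one suffices. By Result 3, the upper layers still matter during pretraining. This gives a provable instance of the benefit of discarding a head, documented empirically by Bordes et al. (2023).

## 4 Discussion and Conclusion

Under our assumptions, the sample exponents of transfer in a deep nonlinear network reduce to linear algebra on the Hermite coefficients of the source. The backward Gaussian field, which makes deep DMFT hard to solve, is also what allows each tree to be used separately.

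The theory has limits. At constant $\gamma$ we prove the lower bound, but attain it only up to an error that vanishes with $\gamma$. We do not treat a number of steps growing with $D$, reused batches, $P_1$ proportional to $D$, or feature learning on the target. At critical values of $\kappa$ constants matter, and our results do not exclude negative transfer there.

## Appendix A. Primer on the Gaussian Calculus

**Orders of magnitude.** Random variables may depend on the batches, finitely many neurons, independent auxiliary variables and an independent test input $x$. We write $K=O(\delta)$ if $K/\delta$ is bounded in every $L^p$, $p<\infty$, uniformly in $D$. We write $K=o(\delta)$ if $K/\delta\to0$ in every $L^p$. Vectors are measured in Euclidean norm. By Hölder's inequality, these symbols multiply in the usual way. If $V=O(\delta)$ is independent of $x$, then $V\cdot x=O(\delta)$.

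**Batch averages.** The covariances of the sources up to time $t$ are smooth and depend only on batches before $t$. We can therefore generate these sources, as smooth random functions, before drawing batch $t$. A family $(K_t)$ is *adapted* if $K_t$ is determined at that stage.

For adapted $K=O(\delta)$ and a fixed unit vector $\zeta$, the Marcinkiewicz–Zygmund inequality shows that $\langle K_t\rangle_t$ and $\langle K_t\,\zeta\cdot x'\rangle_t$ differ from their population values by $O(\delta P_1^{-1/2})$. Summing over coordinates and using Bessel's inequality,
$$
\langle K_tx'\rangle_t=\mathbb E_x[K_tx]+O\big(\delta\sqrt{D/P_1}\big),\qquad |\mathbb E_x[K_tx]|^2\le\mathbb E_xK_t^2.\tag{5}
$$

**Linearized equations.** Under a shift $(\dot u,\dot r)$ of its sources, a neuron responds by
$$
\dot h_t=\dot u_t+\mathsf A_t[\dot g],\qquad \dot z_t=\dot r_t+\mathsf B_t[\phi'(h)\dot h],\qquad \dot g=\phi''(h)z\dot h+\phi'(h)\dot z.\tag{6}
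$$
Several inductions follow the *order of computation*. At each time $t$ this order is
$$
\mathsf A^1_t,\ h^1_t,\ \dots,\ \mathsf A^L_t,\ h^L_t,\ \mathsf B^L_t,\ z^L_t,\ \dots,\ \mathsf B^1_t,\ z^1_t .
$$
By (1), (2) and (6), each item is defined using earlier items only.

**Integration by parts** (see Janson, 1997). Let $J$ be a field, let $e=\mathbb E[ZJ]$, and let $U$ be a centered Gaussian process with covariance $\mathbb E[J\otimes J]$. The closed linear spans of $J$ and $U$ are isometric. Hence the span of $U$ contains a Gaussian variable $\hat Z$ with $\mathbb E[\hat ZU]=e$ and $\mathbb E\hat Z^2\le\mathbb EZ^2$.

For such variables $\hat Z_1,\dots,\hat Z_n$, write $\partial_i$ for the derivative along the corresponding shift of $U$. Their Wick product satisfies
$$
\mathbb E\big[Y\,{:}\hat Z_1\cdots\hat Z_n{:}\;X\big]=\mathbb E[Y\,\partial_1\cdots\partial_nX],\qquad \mathbb E\big({:}\hat Z_1\cdots\hat Z_n{:}\big)^2\le n!\prod_i\mathbb E\hat Z_i^2.\tag{7}
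$$
Here $Y$ is independent of $U$, and $X$ is any smooth function of finitely many source values with polynomially bounded derivatives. We may include $v_0$ in $U$. The variable $\zeta\cdot v_0$ corresponds to the shift $\zeta/D$ of $v_0$.

**Forests.** To treat initialization along with learning, we allow white leaves $\circ_j$, $j\le r$. Their height is zero, and $m(\circ_j)$ is the $j$th coordinate vector. Ordinary vertices are called black. A forest $\pi=\tau_1\cdots\tau_n$ is a multiset of trees, and its height is the largest of theirs. The empty forest has height zero, $[\emptyset]=\bullet$, and $[\pi]$ is one higher than $\pi$. Set
$$
x^\pi=\prod_i m(\tau_i)\cdot x,\qquad \delta(\pi)=\varepsilon^{\#\text{black}}\,D^{-\#\text{white}/2}.
$$
Write $\pi'\prec\pi$ if $\pi'$ has at most as many vertices of each colour as $\pi$, and has either fewer vertices in total or a larger sum of distances to the roots. This is a strict partial order with finitely many elements below any forest. It is preserved by unions and by $\pi\mapsto[\pi]$. We write $\preceq$ for "$\prec$ or equal".

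Since $\mathbb E_x[y_1\,{:}x^{\otimes k}{:}]=\nabla^k\bar y(0)$, Wick's theorem gives
$$
\mathbb E_x[y_1x^\pi x]\in m([\pi])+\operatorname{span}\{m(\tau_i),\ m([\pi']):\ \pi'\text{ a proper sub-multiset of }\pi\}.\tag{8}
$$

## Appendix B. Upper Bounds on Feature Amplitudes

In this appendix all trees are black, and $\gamma$ is either constant or tends to zero. For a fixed $\zeta\in\mathbb R^r$, let $n_t(\zeta)$ be the least size of a tree of height at most $t$ with $m(\tau)\cdot\zeta\ne0$. Put
$$
\delta_t(\zeta)=\max\big(D^{-1/2},\varepsilon^{n_t(\zeta)}\big),\qquad\varepsilon^\infty=0.
$$
Let $\mathcal C_t$ be the class of fields $K$, determined before batch $t$, such that
$$
\partial_{\zeta_1}\cdots\partial_{\zeta_k}K=O\big(\delta_t(\zeta_1)\cdots\delta_t(\zeta_k)\big)
$$
for all $k\ge0$ and all fixed $\zeta_i\in\mathbb R^r$. These derivatives are taken in $x$.

The classes increase with $t$. They are closed under sums, products, neuron averages, and composition with $\phi$ or its derivatives. A Gaussian process with the covariance of a field in $\mathcal C_t$ is also in $\mathcal C_t$, because its derivatives are Gaussian with the same second moments.

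Construct $\xi_j$ and $n_j$ as in Section 2.2, with $t$ in place of $T$. Then $n_t(\xi_j)=n_j$. For $K\in\mathcal C_t$ and an upward closed set $\mathcal U\subset\mathbb N^r$,
$$
\Big(\sum_{\alpha\in\mathcal U}\mathbb E_x[KH_\alpha]^2\Big)^{1/2}=O\Big(\max_{\alpha\text{ minimal in }\mathcal U}\ \prod_j\delta_t(\xi_j)^{\alpha_j}\Big).\tag{9}
$$
Indeed, $\mathcal U$ has finitely many minimal elements, and $\sum_{\alpha'\ge\alpha}\mathbb E_x[KH_{\alpha'}]^2\le\mathbb E_x(\partial^\alpha K)^2$.

**Lemma 1.** *For every $L\ge1$, the fields $h^\ell_t$ and $z^\ell_t$ lie in $\mathcal C_t$. The operators $\mathsf A^\ell_t$ and $\mathsf B^\ell_t$ map families with $k_s\in\mathcal C_s$ into $\mathcal C_t$.*

*Proof.* We use induction in the order of computation. For $s<t$ we have $\gamma f_s\in\mathcal C_s$, so $\varepsilon\Delta_s=\varepsilon y_1-\eta\gamma f_s=O(1)$. For each item other than $\mathsf A^1_t$, the claim follows from (1), (2), (6) and the closure properties.

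The function $\mathsf A^1_t[k]$ is affine, with $O(1)$ coefficients by (5). It remains to prove that, for $s<t$,
$$
\langle\varepsilon\Delta_sk_s\,\zeta\cdot x'\rangle_s=O(\delta_{s+1}(\zeta)).
$$
The sampling error is $O(D^{-1/2})$. Integration by parts turns the population contribution of $f_s$ into $-\eta\,\mathbb E_x\partial_\zeta(\gamma f_sk_s)=O(\delta_s(\zeta))$.

For the contribution of $y_1$, put $n=n_{s+1}(\zeta)$ and use the basis belonging to time $s$. Let $\mathcal U=\{\alpha:\sum_j\alpha_jn_j\ge n-1\}$, where $0\cdot\infty=0$. If $\alpha\notin\mathcal U$, then $H_\alpha$ is a combination of monomials $x^\pi$ with $\pi$ of height at most $s$ and $|\pi|+1<n$. By (8), $\mathbb E_x[y_1H_\alpha\,\zeta\cdot x]=0$.

Thus the Hermite expansion of $y_1\,\zeta\cdot x$ is supported on $\mathcal U$. Cauchy–Schwarz and (9) give
$$
\varepsilon\,\mathbb E_x[y_1k_s\,\zeta\cdot x]=O\big(\varepsilon\max(D^{-1/2},\varepsilon^{n-1})\big)=O(\delta_{s+1}(\zeta)).\qquad\square
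$$

## Appendix C. Dynamics at Small $\gamma$

In Appendices C and D we assume $\gamma\to0$.

**Lemma 2.** *Every memory operator maps adapted families of size $O(\delta)$ to fields of size $O(\varepsilon\delta)$. Moreover,*
$$
h^\ell_t=h^\ell_0+O(\varepsilon),\qquad z^\ell_t=r^\ell_0+O(\varepsilon),\qquad \Delta_t=O(1).
$$

*Proof.* Again use the order of computation. The explicit sums in (2) are $O(\varepsilon\delta)$ by (5). For shifts of size $O(\delta)$, equation (6) and the induction hypothesis give
$$
\dot h=\dot u+O(\varepsilon\delta),\qquad\dot z=\dot r+O(\varepsilon\delta).\tag{10}
$$
The response term in $\mathsf A$ has $\dot u=0$, so it is $O(\varepsilon\delta)$. The response term in $\mathsf B$ equals $\mathbb E[\phi''(h_0)r_0]\,k_t+O(\varepsilon\delta)$. The expectation vanishes because $r_0$ is centered and independent of $h_0$. At time zero both operators vanish exactly.

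The increments $u_t-u_0$ and $r_t-r_0$ are either zero or Gaussian with the second moments of earlier increments. They are therefore $O(\varepsilon)$, which proves the estimates for $h$ and $z$. Finally $f_0=0$, so $\gamma f_t=O(\varepsilon)$ and $f_t=O(1)$. $\square$

The initial kernels $\Phi^\ell_{00}$ and $G^\ell_{00}$ are iterated Gaussian expectations of $\phi$ and $\phi'$. They are smooth functions of $(|x|^2,|x'|^2,x\cdot x')/D$ with polynomially bounded derivatives. In particular $u^\ell_0(x)$ has variance $q_\ell+O(D^{-1/2})$, where $q_\ell>0$ and $q_1=1$.

For $\mathsf G\sim\mathcal N(0,1)$, put $\psi_\ell(b)=\mathbb E_{\mathsf G}\,\phi(b+\sqrt{q_\ell}\,\mathsf G)$. This function is analytic. It is not a polynomial, since $\phi$ is not. Hence each $\psi_\ell^{(k)}$ is nonzero almost everywhere.

**Lemma 3.** *There are constants $d_t$ and $\rho\in(-1,1]$ such that*
$$
f_t=d_t+(1-\rho^t)\,m(\bullet)\cdot x+o(1).
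$$
*The constant $\rho$ does not depend on the source, and $d_t$ depends on it only through $\mathbb E_xy_1$.*

*Proof.* Let $v_t$ be the first-layer weight vector, so $v_{t+1}-v_t=\varepsilon\langle\Delta_tg^1_tx'\rangle_t$. At finite width, telescope the change of the output through the layers, and then pass to the limit. With $G^{L+1}=1$, this gives
$$
\gamma(f_{t+1}-f_t)=\mathbb E[g^1_t\,(v_{t+1}-v_t)\cdot x]+\varepsilon\sum_\ell\big\langle\Delta_t(G^\ell_{tt}+G^{\ell+1}_{tt}\Phi^\ell_{t+1,t})\big\rangle_t+\sum_\ell\mathbb E[z^\ell_tR^\ell].
$$
Here $R^\ell$ is the first-order Taylor remainder of $\phi$ between $h^\ell_t$ and $h^\ell_{t+1}$, so $R^\ell=O(\varepsilon^2)$. By Lemma 2 and (5), for a constant $C$,
$$
f_{t+1}-f_t=\eta\,\mathbb E_{x'}\big[\Delta_t(x')\,\big(G^1_{00}(x,x')\,x\cdot x'+C\big)\big]+o(1).
$$
Taylor expansion gives
$$
G^1_{00}=C_0+C_1\frac{x\cdot x'}D+C_2\Big(\frac{|x|^2+|x'|^2}D-2\Big)+O(D^{-1}),
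$$
where $C_0$ is a product of $L$ nonnegative correlations of $\phi'$. Thus $0\le C_0\le\sup|\phi'|^{2L}$.

The $C_2$ term contributes $O(D^{-1/2})$ by Bessel's inequality. So does the remainder, since $x\cdot x'=O(\sqrt D)$. The matrix $\mathbb E_{x'}[\Delta_t(x'x'^\top-I)]$ has Frobenius norm $O(1)$, so the $C_1$ term contributes $C_1\mathbb E_{x'}\Delta_t+o(1)$. Therefore
$$
f_{t+1}-f_t=\eta C_0\,\mathbb E_{x'}[\Delta_tx']\cdot x+\eta(C+C_1)\,\mathbb E_{x'}\Delta_t+o(1).
$$
The claim follows with $\rho=1-\eta C_0$. $\square$

Write $h^1_t=\theta_t\cdot\tilde x$, where $\tilde x=(x,1)$ and $\theta_t$ consists of $v_t$ and the current bias.

**Lemma 4.** *Let $\partial_1,\dots,\partial_n$ be derivatives of the first-layer neuron along shifts that do not depend on that neuron. Each shift is either an adapted shift $e^i=O(\delta_i/\varepsilon)$ of $r^1$, or a shift of $v_0$ of size $O(\delta_i)$ that is independent of the batches. In the second case set $e^i=0$. For nonempty $I\subset\{1,\dots,n\}$, put $\partial_I=\prod_{i\in I}\partial_i$ and $\delta_I=\prod_{i\in I}\delta_i$. Then $\partial_I\theta_t=O(\delta_I)$, and*
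$$
\partial_I(\theta_{t+1}-\theta_t)=\varepsilon\sum_{i\in I}\big\langle\Delta_t\,e^i_t\,\partial_{I\setminus i}\phi'(h^1_t)\,\tilde x'\big\rangle_t+O(\varepsilon\delta_I).\tag{11}
$$

*Proof.* The bound holds at time zero. If it holds up to time $t$, the chain rule gives $\partial_I\phi^{(k)}(h^1_s)=O(\delta_I)$ for $s\le t$. Apply Leibniz's rule to $g^1_t=\phi'(h^1_t)(r^1_t+\mathsf B^1_t[\phi(h^1)])$. The source $r^1_t$ is affine in the shifts, and $\mathsf B^1_t$ is linear and bounded by Lemma 2. Hence
$$
\partial_Ig^1_t=\sum_{i\in I}e^i_t\,\partial_{I\setminus i}\phi'(h^1_t)+O(\delta_I).
$$
Together with (5), this proves (11) and the bound at time $t+1$. $\square$

## Appendix D. Every Forest Can Be Read Out

Let $L\ge2$. A family $(p_t)_{t\le T}$ of fixed polynomials on $\mathbb R^r$ is *realized at scale $\delta$* by a field $J$ if there is a variable $Z$ such that
$$
\mathbb E[ZJ_t(x)]=\delta\,(p_t(x)+o(1))\qquad\text{for all }t\le T.
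$$
We require $\mathbb EZ^2$ to be bounded by a deterministic constant, and the left side to be adapted. A single $Z$ serves all times, because a shift of a Gaussian source acts on its whole trajectory.

**Lemma 5.** *A family realized by $\phi(h^1)$ is realized at the same scale by every $\phi(h^\ell)$ and by $g^2$.*

*Proof.* We use (7) with $n=1$, together with (10). Suppose that $p$ is realized by $\phi(h^{\ell-1})$. The associated Gaussian variable $\hat Z$ shifts $u^\ell$ by $\delta(p+o(1))$. With $Y=\operatorname{sign}\psi'_\ell(b^\ell)$,
$$
\mathbb E[Y\hat Z\phi(h^\ell_t)]=\mathbb E[Y\phi'(h^\ell_t)\dot h^\ell_t]=\delta\big(\mathbb E|\psi'_\ell(b^\ell)|\,p_t+o(1)\big).
$$
The middle expression is adapted, and the constant is positive. This carries $p$ up the network.

In the top layer the same shift gives $\dot g^L_t=\delta(a\phi''(h^L_0)p_t+o(1))$. Taking $Y=a\operatorname{sign}\psi''_L(b^L)$ realizes $p$ by $g^L$.

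If $p$ is realized by $g^{\ell+1}$ with $\ell\ge2$, the associated shift of $r^\ell$ gives $\dot g^\ell_t=\delta(\phi'(h^\ell_0)p_t+o(1))$. Taking $Y=\operatorname{sign}\psi'_\ell(b^\ell)$ carries $p$ down to $g^2$. $\square$

Define time profiles by
$$
\chi_t(\circ_j)=1,\qquad\chi_t(\bullet)=\sum_{s<t}\rho^s,\qquad\chi_t([\pi])=\sum_{s<t}\chi_s(\pi)\ \ (\pi\ne\emptyset),\qquad\chi_t(\tau_1\cdots\tau_n)=\prod_i\chi_t(\tau_i).
$$
Since $\rho\in(-1,1]$, the number $\chi_t(\pi)$ is positive if $\pi$ has height at most $t$, and zero otherwise.

**Lemma 6.** *For every forest $\pi$, the field $\phi(h^1)$ realizes at scale $\delta(\pi)$ a family*
$$
p_t\in\chi_t(\pi)\,x^\pi+\operatorname{span}\{x^{\pi'}:\ \pi'\prec\pi,\ \pi'\text{ of height at most }t\}.\tag{12}
$$

*Proof.* Write $b=b^1$, $\psi=\psi_1$ and $h=h^1$. We use induction on the number of vertices. For the empty forest, take $Z$ proportional to $\operatorname{sign}\psi(b)$.

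*Step 1: the shifts.* Let $\pi=\tau_1\cdots\tau_n$ and $\delta_i=\delta(\tau_i)$. If $\tau_i$ is a white leaf, let $\partial_i$ shift $v_0$ by $D^{-1/2}m(\tau_i)$.

Otherwise $\tau_i=[\pi^i]$ for a smaller forest $\pi^i$. The induction hypothesis and Lemma 5 provide a shift $e^i=(\delta_i/\varepsilon)(p^i+o(1))$ of $r^1$, with $p^i$ of the form (12) for $\pi^i$. In both cases the associated Gaussian variable $\hat Z_i$ has bounded variance, and Lemma 4 applies. Write $\pi_I$ for the forest formed by the $\tau_i$ with $i\in I$.

*Step 2: the form of the derivatives.* Let $\hat v$ be the normalized projection of $v_0$ on the last $D-r$ coordinates, and put $\mathsf G=\hat v\cdot x$. Given the neuron, $\mathsf G$ is standard Gaussian and independent of $x_1,\dots,x_r$. By Lemma 2, $h_t=b+\mathsf G+o(1)$.

We claim that for nonempty $I$,
$$
\partial_I\theta_t=\delta_I\Big(\sum_\tau A_\tau(b)\,m(\tau)+A'(b)\,\hat v,\ \ A''(b)\Big)+o(\delta_I).\tag{13}
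$$
The coefficients are bounded functions that depend on $I$ and $t$ but not on $D$. The sum runs over trees $\tau\preceq\pi_I$ of height at most $t$. Equality $\tau=\pi_I$ requires $I=\{i\}$. In that case the coefficient is $1$ for a white leaf, and $\chi_t(\tau_i)\psi'(b)$ otherwise.

If (13) holds at time $t$, Faà di Bruno's formula gives, for $k\in\{0,1\}$,
$$
\partial_I\phi^{(k)}(h_t)=\delta_I\Big(\sum_{\pi'\preceq\pi_I}x^{\pi'}J_{\pi'}(b,\mathsf G)+o(1)\Big).\tag{14}
$$
Only forests of height at most $t$ occur. Each $J_{\pi'}$ is a finite sum of terms $A(b)\,\mathsf G^j\phi^{(l)}(b+\mathsf G)$, with $A$ bounded and $l\ge1$.

Since $\prec$ is preserved by unions, the forest $\pi_I$ arises only from the product of the leading terms of the first derivatives. Thus, if $\pi_I$ has $n'$ black roots,
$$
J_{\pi_I}=\chi_t(\pi_I)\,\psi'(b)^{n'}\,\phi^{(k+|I|)}(b+\mathsf G).\tag{15}
$$
For $k=1$, both formulas also hold when $I=\emptyset$.

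*Step 3: proof of the claim.* At time zero, (13) is immediate. Assume it at time $t$, and consider the term of (11) indexed by a tree $\tau_i=[\pi^i]$. By (14), up to $o(\delta_I)$, the product $\varepsilon e^i_t\,\partial_{I\setminus i}\phi'(h_t)$ is $\delta_I$ times a sum of terms
$$
x^{\pi'\pi''}J(b,\mathsf G),\qquad\pi'\preceq\pi_{I\setminus i},\quad\pi''\preceq\pi^i,
$$
with heights at most $t$.

By (5) and Lemma 3, we may replace the batch average by $\mathbb E_x$, and $\Delta_t$ by $\bar\Delta_t=y_1-d_t-(1-\rho^t)m(\bullet)\cdot x$. The error is $o(\delta_I)$. Independence of $\mathsf G$ gives
$$
\mathbb E_x[\bar\Delta_tx^{\pi'\pi''}J\,x]=\mathbb E_{\mathsf G}[J]\;\mathbb E_x[\bar\Delta_tx^{\pi'\pi''}x]+\mathbb E_{\mathsf G}[\mathsf GJ]\;\mathbb E_x[\bar\Delta_tx^{\pi'\pi''}]\,\hat v .
$$
The coefficients, and the bias component, are bounded functions of $b$.

Formula (8) remains valid with $\bar\Delta_t$ in place of $y_1$, except that the empty forest gives $\rho^tm(\bullet)$. This follows by integrating the affine part by parts. The first term above is therefore a combination of vectors $m(\tau)$, with $\tau$ of height at most $t+1$ and
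$$
\tau\preceq[\pi'\pi'']\preceq[\pi_{I\setminus i}\,\pi^i].
$$

If $|I|\ge2$, the last tree is obtained from $\pi_I$ by grafting the other trees onto the root of $\tau_i$. This keeps all vertices and increases the sum of distances to the roots. Hence $\tau\prec\pi_I$.

If $I=\{i\}$, the last tree is $\tau_i$. It arises only from $\pi''=\pi^i$, with coefficient $\psi'(b)\big(\chi_{t+1}(\tau_i)-\chi_t(\tau_i)\big)$. White leaves contribute no term to (11). This proves (13) at time $t+1$.

*Step 4: the readout.* Let $\pi$ have $n'$ black roots. Take
$$
Z=Y\,{:}\hat Z_1\cdots\hat Z_n{:}\,,\qquad Y=\operatorname{sign}\big(\psi'(b)^{n'}\psi^{(n)}(b)\big).
$$
By (7), $\mathbb EZ^2$ is bounded and $\mathbb E[Z\phi(h_t)]=\mathbb E[Y\partial_1\cdots\partial_n\phi(h_t)]$, which is adapted.

Now insert (14). We have $\mathsf G=v_0\cdot x+o(1)$. Given $x$, the variable $v_0\cdot x$ is independent of $b$ and Gaussian with variance $1+o(1)$. Each $\mathbb E[YJ_{\pi'}]$ is therefore a constant plus $o(1)$. By (15), the constant for $\pi$ itself is $\chi_t(\pi)\,\mathbb E|\psi'(b)^{n'}\psi^{(n)}(b)|$. The expectation is positive and independent of $t$. Dividing by it gives (12). $\square$

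At $t=T$, the system (12) is triangular over forests of height at most $T$, with positive diagonal. Also $\delta(\pi')\ge\delta(\pi)$ when $\pi'\prec\pi$ and $\varepsilon\le1$. Solving the system and applying Lemma 5, we obtain, in every layer and for every such forest, a readout with
$$
f_Z=x^\pi+o(1),\qquad\mathbb EZ^2\le C_\pi\,\delta(\pi)^{-2}.\tag{16}
$$

## Appendix E. Test Loss on the Target Task

The next lemma prevents a small ridge from producing a large readout.

**Lemma 7.** *Let $L\ge1$ and $\omega>0$. With probability tending to one, the matrix $K_{ij}=\Phi^\ell_{TT}(x^i,x^j)$ satisfies $K\succeq cI$ for a constant $c>0$.*

*Proof.* Fix an integer $n>2\kappa+2$. In the first layer take $Z_i=\operatorname{sign}\psi_1^{(n)}(b^1)\,{:}(v_0\cdot x^i)^n{:}$. Then $\mathbb E[Z_iZ_j]=n!\,(x^i\cdot x^j/D)^n$. The associated shift of $v_0$ is $x^i/D=O(D^{-1/2})$.

By (7) and Lemma 4, $\mathbb E[Z_i\phi(h^1_t(x))]=O(D^{-n/2})$ for $x$ independent of $x^i$. At $x=x^i$, use (11) and $|x^i|=O(\sqrt D)$. The first derivative of $h^1_T(x^i)$ is $1+O(\varepsilon+D^{-1/2})$, and its higher derivatives are $O(\varepsilon)$. Thus $M_{ij}=\mathbb E[Z_i\phi(h^1_T(x^j))]$ satisfies
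$$
M_{ii}=c'+O(\varepsilon+D^{-1/2}),\qquad M_{ij}=O(D^{-n/2})\quad(i\ne j),\tag{17}
$$
with $c'>0$.

To pass to layer $\ell$, replace $Z_i$ by $\operatorname{sign}\psi'_\ell(b^\ell)\,\hat Z_i$. The Gram matrix does not increase in the positive semidefinite order. The shift of $u^\ell$ is $O(D^{-n/2})$ at inputs independent of $x^i$, including the source batches. By (6) and Lemma 2, so are $\dot h$ and $\dot g$.

At $x=x^i$, the memory term $\mathsf A^\ell_T[\dot g]$ is $O(D^{(1-n)/2})$. To see this, unroll (2) down to the first layer. Independence of $x$ from the shift is used only in the single factor $\dot v\cdot x$, which we now bound by $|\dot v||x|$. The computation in Lemma 5 then gives (17) in layer $\ell$, with another positive constant.

Since $\varepsilon$ is polynomially small, Markov's inequality with high moments controls all entries simultaneously. By Gershgorin's theorem, with probability tending to one, $M$ is within $c'/2$ of $c'I$ in operator norm, and the Gram matrix of the $Z_i$ is bounded. For any $w\in\mathbb R^{P_2}$, Cauchy–Schwarz then gives
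$$
\tfrac{c'}2|w|^2\le w^\top Mw\le C|w|\,(w^\top Kw)^{1/2}.\qquad\square
$$

**Lower bounds in Results 1 and 2.** Let $\mathcal U=\{\alpha:\alpha\cdot c>\kappa\}$, taking $\omega=0$ if $\gamma$ is constant. We have $\delta_T(\xi_j)^2=D^{-c_j+o(1)}$. By Lemma 1 and (9), there is $\kappa'>\kappa$ such that every readout satisfies
$$
\sum_{\alpha\in\mathcal U}\mathbb E_x[f_ZH_\alpha]^2\le\mathbb EZ^2\cdot\mathbb E\sum_{\alpha\in\mathcal U}\mathbb E_x[\phi(h^\ell_T)H_\alpha]^2=\mathbb EZ^2\cdot O(D^{-\kappa'}).
$$
Hence, uniformly over readouts with $\mathbb EZ^2\le CD^\kappa$, the test loss is at least $\mathcal L^\star-o_{\mathbb P}(1)$.

Comparison with $Z=0$ shows that the ridge solution has $\lambda\mathbb EZ^2\le P_2^{-1}\sum_iy_2(x^i)^2$. This covers $\lambda=D^{\sigma-\kappa}$. If $\omega>0$, Lemma 7 gives $\mathbb EZ^2\le c^{-1}\sum_iy_2(x^i)^2$ for all $\lambda>0$ at once.

**Upper bound in Result 1.** Let $\kappa_-$ be the largest number of the form $2\omega i+j$ below $\kappa$, and take $\sigma<\kappa-\kappa_-$. Let $p$ be a finite partial sum of $\sum_{\alpha\cdot c<\kappa}\hat y_\alpha H_\alpha$.

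If $c_j<1$, then $\xi_j$ is a combination of tree vectors of size at most $n_j$ and height at most $T$. Otherwise we express $\xi_j$ using white leaves. Thus $p$ is a combination of monomials $x^\pi$ with $\delta(\pi)^{-2}\le D^{\kappa_-+o(1)}$. By (16) there is a readout $Z_*$, independent of the target data, with
$$
f_{Z_*}=p+o(1),\qquad\lambda\,\mathbb EZ_*^2\to0\quad\text{for }\lambda=D^{\sigma-\kappa}.
$$

We conclude with a leave-one-out argument in the style of Zhang (2003). Add one independent target sample. Fit all $P_2+1$ samples by minimizing the sum of squared errors plus $\mu\,\mathbb EZ^2$, where $\mu=\lambda P_2\ge D^\sigma$.

By the Sherman–Morrison formula, deleting sample $i$ multiplies its residual by at most $1+K_{ii}/\mu$. The sum of squared residuals is at most the objective at $Z_*$. By exchangeability, the mean of $\mathcal L_\ell(\lambda)$ is at most the mean of
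$$
\Big(1+\frac{\max_iK_{ii}}\mu\Big)^2\Big(\frac1{P_2+1}\sum_i\big(y_2(x^i)-f_{Z_*}(x^i)\big)^2+\lambda\,\mathbb EZ_*^2\Big).
$$
All moments of $K_{ii}$ are bounded, so the first factor is $1+o(1)$. The second factor is $O(1)$, and its mean tends to $\mathbb E_x(y_2-p)^2$.

Letting the partial sum grow shows that the mean loss is at most $\mathcal L^\star+o(1)$. Combined with the lower bound, this proves convergence in probability and completes Result 1.

**The last statement of Result 2.** If it failed, it would fail along some $\gamma_k\to0$ at arbitrarily large dimensions $D_k$. Choosing $D_k$ with $\log(1/\gamma_k)/\log D_k\to0$ contradicts Result 1 for $\omega=0$. $\square$

## Appendix F. One Hidden Layer

For the source of Result 3, only path-shaped trees give nonzero vectors. The first three give $(1,0,0)$, $(0,1,0)$ and $(1,0,1)$. The coordinates $x_1,x_2,x_3$ therefore have orders $1,2,3$. The target has cost $2n\cdot4\omega=8\omega n$, and Result 1 proves the claim for $L\ge2$.

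Now let $L=1$. Since $\omega<1/8$, we have $D^{-1/2}=O(\varepsilon^4)$. Lemma 1 gives $v_{t,j}=O(\varepsilon^j)$ for $j=1,2,3$. Gaussian integration by parts in the update gives
$$
v_{t+1,j}-v_{t,j}=\varepsilon z_t\,\mathbb E_x\big[(\partial_jy_1-\partial_jf_t)\,\phi'(h_t)+v_{t,j}\,\Delta_t\,\phi''(h_t)\big]+O(\varepsilon^5).
$$
To evaluate it, we use
$$
\mathbb E_x[x_i\phi'(h_t)]=v_{t,i}\,\mathbb E_x\phi''(h_t),\qquad\varepsilon\,\partial_jf_t=\eta\,\mathbb E[z_tv_{t,j}\phi'(h_t)].
$$
Lemma 2 gives $z_t=a+O(\varepsilon)$ and $\mathbb E_x\phi^{(k)}(h_t)=\psi^{(k)}(b)+O(\varepsilon)$. For two independent neurons the initial weights have inner product $O(D^{-1/2})$. The input average of the product of their slopes therefore factorizes, up to $O(\varepsilon)$.

Put $U=a\psi'(b)$ and $V=a\psi''(b)$. With the convention $v_{t,0}=0$, we obtain
$$
v_{t+1,j}=v_{t,j}+\varepsilon\big(U\mathbf 1_{j=1}+Vv_{t,j-1}\big)-\eta\,U\,\mathbb E[Uv_{t,j}]+O(\varepsilon^{j+1}).
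$$
By induction, $v_{t,j}=\varepsilon^jU\,S_{t,j}(V)+O(\varepsilon^{j+1})$, where $S_{t,j}$ is a fixed polynomial of degree at most $j-1$. Its coefficient $k_{t,j}$ of $V^{j-1}$ starts at zero and obeys
$$
k_{t+1,1}=1+(1-\eta\,\mathbb EU^2)\,k_{t,1},\qquad k_{t+1,j}=k_{t,j}+k_{t,j-1}\quad(j=2,3).
$$
Since $\eta\,\mathbb EU^2<2$ and $T\ge3$, the three numbers $k_j=k_{T,j}$ are positive.

Eliminating lower powers of $V$ gives deterministic vectors $\zeta_j\in\mathbb R^3$, within $O(\varepsilon)$ of the coordinate vectors, such that
$$
\zeta_j\cdot v_T=\varepsilon^j\big(k_jUV^{j-1}+O(\varepsilon)\big).
$$
The trained weights therefore satisfy an approximate quadratic relation:
$$
Q_D(v_T):=k_1k_3(\zeta_2\cdot v_T)^2-k_2^2(\zeta_1\cdot v_T)(\zeta_3\cdot v_T)=O(\varepsilon^5).
$$

Let $R_D={:}Q_D(x)^n{:}$ be the associated Hermite polynomial. Integrating by parts $2n$ times,
$$
\mathbb E_x[R_D\,\phi(h_T)]=Q_D(v_T)^n\,\mathbb E_x\phi^{(2n)}(h_T)=O(\varepsilon^{5n}).
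$$
By Lemma 7, with probability tending to one, all ridge solutions have $\mathbb EZ^2\le CD^\kappa$. If $\kappa<10\omega n$, it follows that $\mathbb E_x[R_Df_Z]\to0$ in probability, uniformly in $\lambda$.

Finally, $R_D$ converges in $L^2$ to $R={:}(k_1k_3x_2^2-k_2^2x_1x_3)^n{:}$, and $\mathbb E_x[Ry_2]=(k_1k_3)^n(2n)!$. Cauchy–Schwarz gives
$$
\inf_{\lambda>0}\mathcal L_1(\lambda)\ge\frac{\big((k_1k_3)^n(2n)!\big)^2}{\mathbb E_xR^2}-o_{\mathbb P}(1).
$$
The constant is positive, which proves Result 3. $\square$
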